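# DualDICE as a Difference of Squares: A Short Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** DualDICE evaluates a policy from logged data by solving a min-max problem for a density ratio. Nachum, Chow, Dai and Li bounded its mean squared error by $\widetilde O(\epsilon_{approx}+\epsilon_{opt}+N^{-1/2})$. In this work, we give a short proof of their theorem. The objective is a difference of two squared distances, which controls the learned ratio directly. All sampling errors then reduce to one quantity, which we bound by counting sign patterns. Beyond elementary inequalities, the only outside result used is Sauer's lemma. The proof also gives explicit constants and a smaller approximation term.

## 1 Introduction

Reinforcement learning is often applied where a new policy must be assessed from logged experience before it can be tried. One approach reweights the logged rewards by the ratio of the policy's discounted state-action distribution to the data distribution. DualDICE [7] learns this ratio without knowing how the data were collected, and its main theorem bounds the error of the resulting value estimate.

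The proof in [7] is long for two reasons. First, it analyzes an auxiliary estimator, using nested error decompositions and strong convexity, and then transfers the result to the actual estimator. Second, it produces three statistical errors. Two of these need separate covering-number calculations, based on Pollard's tail inequality and Haussler's packing bound.

In this work, we remove both complications. Completing a square lets us analyze the actual estimator, with one use of empirical optimality. Rounding functions to signs bounds the single remaining statistical error, with no covering numbers or tail bounds. The function classes need not be convex, and the empirical problem need not have a saddle point.

## 2 Background

Consider a Markov decision process with initial distribution $\beta$, transition kernel $T$, reward distribution $R$ and discount $\gamma\in[0,1)$.

### 2.1 Off-Policy Policy Evaluation

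Let $(s_t,a_t)_{t\ge0}$ be a trajectory of the target policy $\pi$, and let $d^\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t,a_t)$. The value $\rho(\pi)$ is the mean reward under $d^\pi$. We observe $N$ independent copies $Z_i$ of $Z=(s,a,r,s',a',s_0,a_0)$, where
$$(s,a)\sim d^{\mathcal D},\quad r\sim R(s,a),\quad s'\sim T(s,a),\quad a'\sim\pi(s'),\quad s_0\sim\beta,\quad a_0\sim\pi(s_0).$$

For a function $g$ of $Z$, write $Pg$ for its integral against the law of $Z$ and $P_Ng$ for its sample average. Put $\|g\|^2=Pg^2$, $\|g\|_N^2=P_Ng^2$ and $\|g\|_1=P|g|$. The symbol $\mathbb E$ averages over all randomness, including that of the data and the algorithm.

**Assumption 1.** The density $w$ of $d^\pi$ with respect to $d^{\mathcal D}$ exists and satisfies $0\le w\le C$. Rewards satisfy $|r|\le C_r$, with $C_r>0$.

Thus $\rho(\pi)=P[wr]$. Also $C\ge1$, since $Pw=1$.

### 2.2 The DualDICE Estimator

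For a bounded state-action function $\nu$, define
$$\mathcal B^\pi\nu(s,a)=\gamma\,\mathbb E[\nu(s',a')\mid s,a],\qquad x_\nu=\nu-\mathcal B^\pi\nu,\qquad \Delta\nu=\nu(s,a)-\gamma\nu(s',a').$$
The Bellman residual $x_\nu$ is the conditional mean of its sampled version $\Delta\nu$ given $(s,a)$. The theorem of [7] concerns the quadratic objective
$$J(\nu,\zeta)=P\Big[\zeta(s,a)\,\Delta\nu-\tfrac12\zeta(s,a)^2-(1-\gamma)\nu(s_0,a_0)\Big].$$
Let $\hat J$ be the same expression with $P_N$ in place of $P$.

Given classes $\mathcal F$ and $\mathcal H$, let $(\hat\nu^*,\hat\zeta^*)$ solve $\min_{\nu\in\mathcal F}\max_{\zeta\in\mathcal H}\hat J(\nu,\zeta)$. An arbitrary optimization algorithm returns $(\hat\nu,\hat\zeta)$, and the value estimate is $\hat\rho=P_N[\hat\zeta r]$.

**Assumption 2.** Functions in $\mathcal F$ and $\mathcal H$ take values in $[-M,M]$, where $M\ge C$. Both classes have pseudo-dimension at most $k$, where $1\le k<\infty$. The suprema over these classes that appear below are measurable.

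These conditions are imposed within the proof in [7], where one can take $M=C/(1-\gamma)$.

## 3 A Short Analysis of DualDICE

### 3.1 The Key Idea

Put $G(\nu,\zeta)=2J(\nu,\zeta)+\|w\|^2$. This rescaled objective is a difference of two squares:
$$G(\nu,\zeta)=\|x_\nu-w\|^2-\|x_\nu-\zeta\|^2.\tag{1}$$
The maximizing player moves $\zeta$ toward $x_\nu$, and the minimizing player moves $x_\nu$ toward $w$. The triangle inequality then places $\zeta$ near $w$.

### 3.2 Derivation

**Telescoping.** As in [7], summing along a trajectory of $\pi$ gives
$$P[wx_\nu]=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\big[\nu(s_t,a_t)-\gamma\nu(s_{t+1},a_{t+1})\big]=(1-\gamma)P[\nu(s_0,a_0)].$$

**Completing the Square.** Conditioning on $(s,a)$ gives $P[\zeta\Delta\nu]=P[\zeta x_\nu]$. Hence $G=P[2\zeta x_\nu-\zeta^2-2wx_\nu+w^2]$, which is (1). Since $\|\zeta-w\|^2\le2\|x_\nu-w\|^2+2\|x_\nu-\zeta\|^2$, we obtain
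$$\|\zeta-w\|^2\le 2G(\nu,\zeta)+4\|x_\nu-\zeta\|^2.\tag{2}$$

### 3.3 Theoretical Guarantees

The error terms defined in [7] are
$$\epsilon_{opt}=\mathbb E\big[\|\hat\zeta-\hat\zeta^*\|_N^2+\|\Delta\hat\nu-\Delta\hat\nu^*\|_N^2\big],$$
$$\epsilon_{approx}(\mathcal F,\mathcal H)=\epsilon_{approx}(\mathcal F)+\epsilon_{approx}(\mathcal H)+\epsilon_{res},\qquad \epsilon_{res}=\mathbb E\|\Delta\hat\nu^*-\hat\zeta^*\|_N^2.$$
Here
$$\epsilon_{approx}(\mathcal F)=\sup_g\inf_{\nu\in\mathcal F}\big(\|\nu-g\|_1+P|(\nu-g)(s_0,a_0)|\big),$$
and likewise for $\mathcal H$.

In [7] the target $g$ ranges over all real functions, which taken literally makes the supremum infinite for a bounded class. We use only the target $\nu^*=\sum_{t\ge0}(\mathcal B^\pi)^tw$, which the original proof also needs. Our result therefore holds for every range of targets that includes $\nu^*$.

**Theorem 1 (Informal; Theorem 2 of [7]).** *Under Assumptions 1 and 2,*
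$$\mathbb E\big[(\hat\rho-\rho(\pi))^2\big]=\widetilde O\Big(\epsilon_{approx}(\mathcal F,\mathcal H)+\epsilon_{opt}+\frac1{\sqrt N}\Big).$$

The Appendix gives the precise statement and its proof. It also shows that $\epsilon_{approx}(\mathcal H)$ can be deleted from the bound.

## 4 Related Work

**Stationary Distribution Corrections.** The closest short argument we know is that of Huang and Jiang [5], adapted from Zhan et al. [13]. It uses strong convexity to bound the ratio error for a family of objectives that includes DualDICE, and its only expressiveness condition is realizability. However, it places the ratio in the outer optimization. This agrees with the order in [7] when the empirical problem has a saddle point, but not for general classes. Its extension to infinite classes also uses covering numbers. GenDICE [14], minimax weight learning [9, 10] and fitted occupancy-ratio evaluation [11] have guarantees for other estimators, in some cases with faster rates.

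**Bellman Residual Minimization.** Differences of squares underlie the modified Bellman residual of Antos, Szepesvári and Munos [1], which Dai et al. [3] connect to Fenchel duality. Identity (1) says that the population DualDICE objective is this loss with $w$ as the reward. Our comparison steps, and the quantities $\alpha_{\mathcal F}$ and $\alpha_{\mathcal H}$ below, follow the pattern of that literature, in particular Chen and Jiang [2]. Its theorems do not apply directly, because $w$ is unobserved and the empirical objectives differ.

**Uniform Convergence.** Symmetrization and the reduction of real functions to level sets are classical [12]. The exponential-moment bound for a finite maximum is usually credited to Massart [6]. Recovering a product from two independently thresholded signs is used in one-bit covariance estimation [4]. We combine these devices to handle all of DualDICE's sampling errors at once.

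## 5 Conclusions

The DualDICE error bound follows from one identity and one counting argument. We have not revisited the separate results of [7] on particular optimizers, or its remark on dependent samples. Since $\epsilon_{opt}$ is unchanged, any bound on it can be substituted into Theorem 1.

## Appendix A: Proofs

Let $\mathcal G$ consist of the following functions of $Z$, all bounded in absolute value by $M$:
$$\nu(s,a),\quad \nu(s',a'),\quad \nu(s_0,a_0),\quad \zeta(s,a),\quad Mr/C_r,\quad 1\qquad(\nu\in\mathcal F,\ \zeta\in\mathcal H).$$
The only statistical error we need is
$$\delta=\sup_{g,h\in\mathcal G}\big|(P_N-P)[gh]\big|\le 2M^2.$$
We also put $\alpha_{\mathcal F}=\inf_{\nu\in\mathcal F}\|x_\nu-w\|^2$.

### A.1 Error Decomposition

Fix the sample. We bound the two terms of (2) at $(\hat\nu^*,\hat\zeta^*)$.

The integrand of $2J$ is a combination of products $gh$ whose coefficients have absolute sum $2+2\gamma+1+2(1-\gamma)=5$. So $|2\hat J-2J|\le5\delta$ on $\mathcal F\times\mathcal H$. Using $\hat J(\hat\nu^*,\hat\zeta^*)=\min_\nu\max_\zeta\hat J$, and then dropping the negative square in (1), we get
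$$G(\hat\nu^*,\hat\zeta^*)\le\inf_{\nu\in\mathcal F}\sup_{\zeta\in\mathcal H}G(\nu,\zeta)+10\delta\le\alpha_{\mathcal F}+10\delta.\tag{3}$$

Similarly, $(\Delta\nu-\zeta)^2$ is a combination of products with absolute coefficient sum $(2+\gamma)^2\le9$. Conditional Jensen's inequality therefore gives
$$\|x_{\hat\nu^*}-\hat\zeta^*\|^2\le\|\Delta\hat\nu^*-\hat\zeta^*\|^2\le\|\Delta\hat\nu^*-\hat\zeta^*\|_N^2+9\delta.\tag{4}$$

To pass from the ratio to the value, write
$$\hat\rho-\rho(\pi)=P[(\hat\zeta^*-w)r]+P_N[(\hat\zeta-\hat\zeta^*)r]+(P_N-P)[\hat\zeta^*r].$$
The square of the last term is at most $(C_r\delta/M)^2\le2C_r^2\delta$. By Cauchy–Schwarz,
$$(\hat\rho-\rho(\pi))^2\le3C_r^2\big(\|\hat\zeta^*-w\|^2+\|\hat\zeta-\hat\zeta^*\|_N^2+2\delta\big).\tag{5}$$

### A.2 Statistical Error

Sauer's lemma [8] states that a family of sets of VC dimension at most $k$ induces at most $(N+1)^k$ membership patterns on any $N$ points.

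The pseudo-dimension of a class is the largest $m$ for which some points $y_1,\dots,y_m$ and thresholds $\tau_1,\dots,\tau_m$ admit all $2^m$ patterns $(\mathbf 1\{g(y_j)>\tau_j\})_j$. Taking equal thresholds shows that, for each fixed $\tau$, the sets $\{g>\tau\}$ with $g\in\mathcal F$ have VC dimension at most $k$. The same holds for $\mathcal H$.

**Lemma 2.** $\ \mathbb E\delta\le8M^2\sqrt{k\log(N+1)/N}$.

*Proof.* Let $g_\tau$ equal $1$ where $g>\tau$ and $-1$ elsewhere. If $\tau$ is uniform on $[-M,M]$, then $\mathbb E_\tau g_\tau=g/M$. With two independent uniform thresholds,
$$gh=M^2\,\mathbb E_{\tau,\tau'}[g_\tau h_{\tau'}].\tag{6}$$

Take an independent second sample $(Z_i')$ and independent uniform signs $(\sigma_i)$. Then
$$N\,\mathbb E\delta\le\mathbb E\sup_{g,h}\Big|\sum_i\sigma_i\big((gh)(Z_i)-(gh)(Z_i')\big)\Big|\le2M^2\,\mathbb E\sup_{g,h}\Big|\sum_i\sigma_i\,g_\tau(Z_i)h_{\tau'}(Z_i)\Big|.\tag{7}$$
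The first step uses Jensen's inequality and the fact that swapping $Z_i$ with $Z_i'$ preserves the joint law. The second separates the two samples, substitutes (6), and moves the threshold average outside the supremum.

Now fix the sample and both thresholds. The class $\mathcal G$ consists of four families covered by Sauer's lemma and two single functions. Hence $(g_\tau(Z_i))_i$ takes at most $4(N+1)^k+2\le5(N+1)^k$ values, and so does $(h_{\tau'}(Z_i))_i$. Allowing both overall signs, the last supremum in (7) equals $\max_{v\in V}\langle\sigma,v\rangle$ for a set $V\subseteq\{\pm1\}^N$ with
$$|V|\le50(N+1)^{2k}\le(N+1)^{8k}.$$

For $\lambda>0$, Jensen's inequality and $\cosh\lambda\le e^{\lambda^2/2}$ give
$$\mathbb E_\sigma\max_{v\in V}\langle\sigma,v\rangle\le\frac1\lambda\log\sum_{v\in V}\mathbb E_\sigma e^{\lambda\langle\sigma,v\rangle}\le\frac{8k\log(N+1)}\lambda+\frac{N\lambda}2.$$
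The minimum over $\lambda$ is $4\sqrt{Nk\log(N+1)}$. Substituting it into (7) proves the lemma. ∎

### A.3 Putting It All Together

Let $\|\mathcal B^\pi\|_{\mathcal D,1}$ denote the operator norm of $\mathcal B^\pi$ for $\|\cdot\|_1$. As in the final error decomposition of [7], it enters the constant multiplying $\epsilon_{approx}(\mathcal F)$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathbb E\big[(\hat\rho-\rho(\pi))^2\big]\le3C_r^2\left(2\alpha_{\mathcal F}+4\epsilon_{res}+\epsilon_{opt}+500M^2\sqrt{\frac{k\log(N+1)}N}\right).\tag{8}$$
*Moreover, $\alpha_{\mathcal F}\le3M(1+\|\mathcal B^\pi\|_{\mathcal D,1})\,\epsilon_{approx}(\mathcal F)$, where the right side is read as infinite if the operator norm is. Hence, with this norm absorbed into the constant as in [7], the mean squared error is $\widetilde O(\epsilon_{approx}(\mathcal F,\mathcal H)+\epsilon_{opt}+N^{-1/2})$.*

*Proof.* Substituting (3) and (4) into (2) gives
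$$\mathbb E\|\hat\zeta^*-w\|^2\le2\alpha_{\mathcal F}+4\epsilon_{res}+56\,\mathbb E\delta.$$
Take expectations in (5) and apply Lemma 2. Since $58\cdot8\le500$, this proves (8).

The series defining $\nu^*$ converges uniformly, and $x_{\nu^*}=w$. For $\nu\in\mathcal F$ we have $|x_\nu-w|\le3M$, so
$$\|x_\nu-w\|^2\le3M\|(I-\mathcal B^\pi)(\nu-\nu^*)\|_1\le3M(1+\|\mathcal B^\pi\|_{\mathcal D,1})\|\nu-\nu^*\|_1.$$
Taking the infimum over $\nu$ finishes the proof. ∎

**Remark (Removing the sampled residual).** The term $\epsilon_{res}$ includes the noise of the sampled transition, so it need not vanish as $N\to\infty$. In (8) it can be replaced by
$$\alpha_{\mathcal H}=\sup_{\nu\in\mathcal F}\inf_{\zeta\in\mathcal H}\|x_\nu-\zeta\|^2.$$
Indeed, $\hat\zeta^*$ maximizes $\hat J(\hat\nu^*,\cdot)$, so $G(\hat\nu^*,\hat\zeta^*)\ge G(\hat\nu^*,\zeta)-10\delta$ for every $\zeta\in\mathcal H$. The first square in (1) cancels, leaving $\|x_{\hat\nu^*}-\hat\zeta^*\|^2\le\alpha_{\mathcal H}+10\delta$. Use this in place of (4), and note that $62\cdot8\le500$. In particular, DualDICE is consistent whenever $\alpha_{\mathcal F}=\alpha_{\mathcal H}=0$ and $\epsilon_{opt}\to0$, with no condition on $\|\mathcal B^\pi\|_{\mathcal D,1}$.
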